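\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the inner frequency response set of\\ a multivariate stable polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The frequency response of a univariate stable polynomial encloses a convex region around the origin, described by a linear matrix inequality and bounded by arcs of a single rational curve. This note asks which regions arise when the polynomial has several variables. They are still convex, but no other structure remains: every compact convex semialgebraic subset of the plane is obtained, exactly, from a polynomial in three variables. This leads to the complete list of the images of a product of three or more half-planes under a complex polynomial. The number three is optimal, because with two variables no simple asymptote of a curved boundary arc can cross the region.
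\end{abstract}

\begin{center}
{\bf\small Keywords}\\[1em]
Multivariate polynomial, stability, frequency response, convexity,\\
semialgebraic set.
\end{center}

\section{Introduction}

Consider a nonconstant polynomial $p\in\C[s_1,\ldots,s_d]$, and write $H$ for the open right half-plane. We call $p$ stable when it has no zero in $H^d$. Its frequency response is
\[
\cF(p)=\{p(j\omega_1,\ldots,j\omega_d)\: :\: \omega\in\R^d\},
\]
and its inner frequency response set is
\[
\cP(p)=\{z\in\C\: :\: p-z \mbox{ is stable}\}=\C\setminus p(H^d).
\]
If $|p|$ is bounded away from zero on $H^d$, then $\cP(p)$ is the closed region that the frequency response cuts out around the origin, see Lemma \ref{component}. For $d=1$ this is the situation of a polynomial with all roots in the open left half-plane.

In that situation Hamann and Barmish \cite{hamann} proved that $\cP(p)$ is convex. Henrion \cite{henrion} then used B\'ezoutians to describe it by a linear matrix inequality (LMI), so that it is rigidly convex in the sense of \cite{hv}. The method was applied to two-parameter stability regions in \cite{hs}. The question of when a univariate polynomial omits a value on a half-plane is treated in \cite{cgot,zhang}. In several variables, complements of convex polygons have been represented as images of $\R^2$ under real polynomial maps \cite{ueno}, but no stability constraint is present there. We are not aware of earlier work on the shape of $\cP(p)$ for $d\geq2$.

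Since $\cP(p)$ is very special for $d=1$, it is natural to ask which sets occur for larger $d$. This note gives the complete answer for $d\geq3$: they are the half-planes, the half-lines, the parabolic regions, and {\em all} compact convex semialgebraic sets (Theorem \ref{three}). For $d=2$ the LMI property already fails for a cubic polynomial. However, a trace of rigid convexity survives at infinity (Theorem \ref{two}), and it shows that three variables are needed. Basic facts on semialgebraic sets are taken from \cite{bcr}.

\section{Convexity of the inner frequency response set}

The Gauss--Lucas argument in the first lemma is classical, compare \cite[Part III]{ps}.

\begin{lemma}\label{convex}
The set $\cP(p)$ is closed, convex and semialgebraic. It is compact if the total degree $n$ of $p$ is at least three.
\end{lemma}

{\bf Proof:} The set is closed because $p$ is an open map, and semialgebraic by the Tarski--Seidenberg theorem.

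Let $d=1$, let $z_0,z_1\in\cP(p)$, and let $k,l$ be positive integers. The polynomial $(p-z_0)^k(p-z_1)^l$ is stable, hence so is its derivative, by the Gauss--Lucas theorem. This derivative is divisible by $p-(lz_0+kz_1)/(k+l)$. As $\cP(p)$ is closed, it is convex. When $z\to\infty$, the roots of $p-z$ are asymptotic to the $n$th roots of $z/p_n$, where $p_n$ is the leading coefficient. If $n\geq3$, one of these has argument in $[-\pi/3,\pi/3]$, so $\cP(p)$ is bounded.

For general $d$, let $p_n$ be the leading form of $p$, and take a vector $e$ with positive entries and $p_n(e)\neq0$. Since $H^d$ is the union of the sets $a+He$ for $a\in H^d$, we have
\begin{equation}\label{lines}
\cP(p)=\bigcap_{a\in H^d}\cP(q_a),\qquad q_a(t)=p(a+te)=p_n(e)t^n+\cdots,
\end{equation}
and the univariate case applies. $\Box$

We use the following maximum principle, obtained by applying the Phragm\'en--Lindel\"of theorem to one variable at a time. If $f$ is holomorphic near $\overline H^d$ and bounded on $\overline H^d$, then $|f|$ has the same supremum on $\overline H^d$ and on $j\R^d$.

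\begin{lemma}\label{component}
Suppose that $\cP(p)$ has nonempty interior. This interior is disjoint from $p(\overline H^d)$, and the boundary of $\cP(p)$ lies in the closure $\overline{\cF(p)}$. In particular, the interior is a connected component of $\C\setminus\overline{\cF(p)}$.
\end{lemma}

{\bf Proof:} An interior point $z$ is at a positive distance from $p(H^d)$, hence from $p(\overline H^d)$. The maximum principle for $1/(p-z)$ gives
\[
{\rm dist}(z,p(H^d))={\rm dist}(z,\cF(p)).
\]
By convexity we may let $z$ tend to any boundary point, and then the left-hand side tends to zero. $\Box$

A parabolic region is a closed convex set whose boundary is a parabola.

\begin{lemma}\label{unbounded}
For every $d\geq1$, the unbounded sets of the form $\cP(p)$ are the closed half-planes, the closed half-lines and the parabolic regions.
\end{lemma}

{\bf Proof:} By Lemma \ref{convex} only degrees one and two matter. In degree one, $p(H^d)$ and its complement are both convex, which gives the half-planes. For the univariate quadratic $c-a(s+b)^2$, the omitted set is empty, a half-line or a parabolic region according as $\re b$ is negative, zero or positive. In the last two cases it opens in the direction $a$. All half-lines and parabolic regions arise in this way.

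Now let $p$ be any quadratic with $\cP(p)$ unbounded. Multiplying $p$ by a constant, we may assume that $\cP(p)+[0,\infty)=\cP(p)$. By (\ref{lines}), $\cP(p)$ contains no line, and $p_2(e)\leq0$ for all positive vectors $e$. Hence the form $p_2$ is real. If $\cP(p)$ has empty interior, it is a half-line.

Otherwise write $p(j\omega)=x(\omega)+jy(\omega)$ with $x,y$ real. Then $y$ is affine, and it is nonconstant by Lemma \ref{component}. Let $m(\eta)$ be the supremum of $x$ on the hyperplane $y=\eta$. It is finite whenever the line $\im z=\eta$ meets the interior of $\cP(p)$. Completing squares shows that a quadratic bounded above on two parallel hyperplanes attains a maximum on every hyperplane parallel to them, and that $m$ is a polynomial of degree at most two. So $\{z:\re z>m(\im z)\}$ is a component of $\C\setminus\overline{\cF(p)}$. It meets the interior of $\cP(p)$, hence equals it. As $\cP(p)$ contains no line, it is a parabolic region. $\Box$

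\section{Polynomials in three variables}

To realize a given compact convex set, we use one frequency to select a normal direction, a second one to produce the value of the support function, and a third one to travel along the supporting line. The next lemma provides the second step. Its proof combines standard tools of real algebraic geometry.

\begin{lemma}\label{minimum}
Let $\alpha:\R\to\R$ be continuous and semialgebraic. There is a polynomial $A\in\R[u,v]$ such that $A(u,v)\geq\alpha(u)$ on $\R^2$ and, for all but finitely many $u$, equality holds for some $v$. If $\alpha$ is even, one can also have $A(-u,-v)=A(u,v)$.
\end{lemma}

{\bf Proof:} We first express $\alpha$ as a polynomial on a plane curve. The graph of $\alpha$ in the $(u,y)$ plane is a finite union of sets $\{h_0=0,\,h_1>0,\ldots,h_m>0\}$, with a common $m$. Each of them is the projection of the algebraic set
\[
\{(u,y,w)\in\R^{2+m}\: :\: h_0=0,\ w_1^2h_1=\cdots=w_m^2h_m=1\}.
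\]
Let $Y$ be the union of these algebraic sets, and $\R[Y]$ its ring of polynomial functions. We have $y=\alpha(u)$ on $Y$, and $u:Y\to\R$ is onto with finite fibers. Each coordinate on $Y$ is therefore algebraic over $\R(u)$. Thus $\R[Y]\otimes_{\R[u]}\R(u)$ is a reduced finite-dimensional algebra over $\R(u)$. By the primitive element theorem it has the form $\R(u)[\theta]/(f)$, where
\[
f=\theta^n+f_1\theta^{n-1}+\cdots+f_n
\]
is squarefree. After adding a constant to $\theta$ and multiplying it by a polynomial in $u$, we may assume that all $f_k\in\R[u]$ and that $f_n\neq0$. The isomorphism involves finitely many denominators, so there is a nonzero $D\in\R[u]$ with
\begin{equation}\label{iso}
\R[Y][1/D]\cong\R[u,1/D][\theta]/(f)
\end{equation}
as $\R[u]$-algebras. We take $D$ divisible by $f_n$ and by the discriminant of $f$. Put
\[
g(u,v)=1+f_1Dv+\cdots+f_n(Dv)^n .
\]
Then $Dv$ is invertible modulo $g$, and the substitution $\theta=1/(Dv)$ identifies the ring (\ref{iso}) with $\R[u,v]/(g)$. The points of $Z=\{(u,v)\in\R^2:g=0\}$ thus correspond to the points of $Y$ where $D\neq0$. Hence $Z$ projects onto $\{u:D(u)\neq0\}$, and some polynomial $A_1(u,v)$ equals $\alpha(u)$ on $Z$.

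Next we make this value a minimum in $v$. For complex $u$, the polynomial $g(u,\cdot)$ has simple roots if $D(u)\neq0$, and no roots otherwise. By the Nullstellensatz there is $G\in\R[u,v]$ with $G\,\partial_vg=1$ modulo $g$. The polynomial
\[
A_2=A_1-g\,G\,\partial_vA_1
\]
satisfies $A_2=\alpha$ and $\partial_vA_2=0$ on $Z$. Near any of its points, $Z$ is a graph $v=v(u)$, and there
\[
|g|\geq c_1|v-v(u)|,\qquad |A_2-\alpha|\leq c_2|v-v(u)|^2
\]
for some $c_1,c_2>0$. So the semialgebraic function equal to $|A_2-\alpha|/g^2$ off $Z$, and to zero on $Z$, is locally bounded on $\R^2$. Its supremum over a disk centered at the origin is a finite semialgebraic function of the radius, and hence grows at most polynomially \cite[Section 2.6]{bcr}. It follows that
\[
A=A_2+c\,(1+u^2+v^2)^k g^2
\]
has the required properties when $c$ and $k$ are large.

If $\alpha$ is even, apply the above to the function $\alpha(\sqrt{|u|})$ to get a polynomial $A_0$, and take $A(u,v)=A_0(u^2,uv)$. $\Box$

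We also need a stability test on the boundary, of a type familiar from hyperbolic equations \cite{garding} and multidimensional filters \cite{strintzis}.

\begin{lemma}\label{test}
Let $q\in\C[s_1,s_2,s_3]$ have degree $N\geq1$ in $s_3$, with a leading coefficient that does not vanish on $\overline H^2$. Suppose that
\begin{itemize}
\item[(a)] $q\neq0$ when $(s_1,s_2)\in\overline H^2$ and $\re s_3\geq1$;
\item[(b)] $q\neq0$ when $(s_1,s_2)\in j\R^2$ and $\re s_3>0$.
\end{itemize}
Then $q$ is stable.
\end{lemma}

{\bf Proof:} Let $\rho_1,\ldots,\rho_N$ be the roots of $q(s_1,s_2,\cdot)$. For each integer $k\geq0$, the symmetric function $\sigma_k=\sum_i\exp(k\rho_i)$ is holomorphic near $\overline H^2$. It is bounded on $\overline H^2$ by (a), and $|\sigma_k|\leq N$ on $j\R^2$ by (b). Hence $|\sigma_k|\leq N$ on $\overline H^2$. At each point of $\overline H^2$, the rational function
\[
\sum_{k\geq0}\sigma_kw^k=\sum_{i=1}^N\frac1{1-w\exp\rho_i}
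\]
therefore has no pole in $|w|<1$. This means that $\re\rho_i\leq0$ for all $i$. $\Box$

These lemmas lead to the classification announced in the introduction.

\begin{theorem}\label{three}
Let $d\geq3$. A set $K\subset\C$ equals $\cP(p)$ for some nonconstant $p\in\C[s_1,\ldots,s_d]$ if and only if it is a closed half-plane, a closed half-line, a parabolic region, or a compact convex semialgebraic set. If such a set is symmetric about the real axis, then $p$ can be chosen with real coefficients.
\end{theorem}

{\bf Proof:} Necessity and the unbounded case follow from Lemmas \ref{convex} and \ref{unbounded}; the symmetric unbounded sets come from real univariate polynomials of degree one or two. The empty set is $\cP((s_1-1)^2)$. So let $K$ be nonempty, compact, convex and semialgebraic. It is enough to treat $d=3$, since $s_3$ can afterwards be replaced by $s_3+\cdots+s_d$.

\medskip
{\em The polynomial.} Apply Lemma \ref{minimum} to the rescaled support function
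\[
\alpha(u)=\max_{z\in K}\ \re\frac z{(1+ju)^2},
\]
and let $A$ be the resulting polynomial. For a real function $\phi$ define
\[
T\phi=(1+ju)\phi+\frac j2(1+u^2)\,\partial_u\phi .
\]
Then $\re T\phi=\phi$. Checking the cases $z=1$ and $z=j$ shows that
\begin{equation}\label{T}
T\left(\re\frac z{(1+ju)^2}\right)=\frac z{(1+ju)^2}\qquad\mbox{for all } z\in\C.
\end{equation}
Let $b\in\C[s_1,s_2]$ be defined by $b(ju,jv)=TA(u,v)$, and set
\begin{equation}\label{p}
p=(1+s_1)^2\bigl(b(s_1,s_2)+M\,t\,W\bigr),
\end{equation}
where
\[
t=s_1+s_2+s_3,\qquad W=\bigl((1+t)^2-s_1^2\bigr)^L\bigl((1+t)^2-s_2^2\bigr)^L .
\]
The integer $L\geq1$ and the constant $M>0$ are chosen below. If $K$ is symmetric, then $\alpha$ is even and we take $A(-u,-v)=A(u,v)$. In that case $b(-ju,-jv)=\overline{b(ju,jv)}$, so $b$ and $p$ have real coefficients.

For $z\in\C$ we have
\[
p-z=(1+s_1)^2(\zeta+MtW),\qquad \zeta=b(s_1,s_2)-\frac z{(1+s_1)^2}.
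\]
The leading coefficient of $p-z$ in $s_3$ is $M(1+s_1)^2$, which does not vanish on $\overline H^2$. By (\ref{T}),
\begin{equation}\label{phi}
\zeta(ju,jv)=T\phi,\qquad \phi(u,v)=A(u,v)-\re\frac z{(1+ju)^2}.
\end{equation}

\medskip
{\em The constants.} Put $r=(1+|s_1|^2)^{1/2}(1+|s_2|^2)^{1/2}$. We claim that there are $C>0$ and $L\geq1$ such that, for all $z\in K$,
\begin{equation}\label{zeta}
|\zeta|\leq Cr^L\ \mbox{ on }\overline H^2,\qquad
|\zeta|^2\leq Cr^L\re\zeta\ \mbox{ on }j\R^2 .
\end{equation}
The first bound holds because $b$ is a polynomial and $K$ is bounded.

For the second, note that $\phi\geq0$ on $\R^2$ when $z\in K$. There are constants $c,m$, independent of $z\in K$, such that $\Lambda=c\,r(ju,jv)^m$ bounds both $\phi(u,v)$ and $|\partial_u^2\phi(u+h,v)|$ for $|h|\leq1$. We follow the usual proof of Glaeser's inequality \cite{glaeser}. Taylor's formula gives
\[
0\leq\phi+h\,\partial_u\phi+\Lambda h^2/2\qquad\mbox{for }|h|\leq1 .
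\]
If $\phi>0$, the choices $h=\pm\sqrt{\phi/\Lambda}$ yield $(\partial_u\phi)^2\leq\frac94\Lambda\phi$. This also holds where $\phi=0$, since such a point is a minimum. Therefore
\[
|T\phi|^2\leq2(1+u^2)\phi^2+\tfrac12(1+u^2)^2(\partial_u\phi)^2\leq4r^4\Lambda\phi,
\]
which proves the claim. Fix such $C$ and $L$, and let $M=5LC$.

\medskip
{\em The inclusion $K\subset\cP(p)$.} On $\overline H^3$, the four linear factors $1+t\pm s_k$ of $W$, $k=1,2$, have real part at least one. Moreover
\[
|1+t+s_k|^2+|1+t-s_k|^2\geq2(1+|s_k|^2),
\]
so that one factor in each pair has modulus at least $(1+|s_k|^2)^{1/2}$. Consequently
\begin{equation}\label{W}
|W|\geq r^L,\qquad |\partial W/\partial s_3|\leq4L|W|\qquad\mbox{on }\overline H^3 .
\end{equation}

Let $z\in K$. We check the hypotheses of Lemma \ref{test} for $p-z$. If $(s_1,s_2)\in\overline H^2$ and $\re s_3\geq1$, then $|t|\geq1$ and $|MtW|\geq Mr^L>|\zeta|$. This gives (a).

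For (b), fix $s_1=ju$ and $s_2=jv$, and regard $W$ as a function of $t$, noting that $\re t=\re s_3$. We have $W(0)>0$, and by (\ref{W}) the derivative of $1/W$ is bounded by $4Lr^{-L}$ on $\overline H$. Thus, for $t\in H$,
\[
\re\frac1{tW(t)}\geq\re\frac1{tW(0)}-4Lr^{-L}>-4Lr^{-L}.
\]
If $\zeta+MtW(t)$ were zero, then $\zeta\neq0$, and (\ref{zeta}) would give
\[
\re\frac1{tW(t)}=-M\,\frac{\re\zeta}{|\zeta|^2}\leq-5Lr^{-L},
\]
a contradiction. Hence (b) holds and $p-z$ is stable.

\medskip
{\em The inclusion $\cP(p)\subset K$.} Let $z\notin K$. Some line separates $z$ strictly from $K$, and the directions of the numbers $(1+ju)^2$ are dense in the circle. So $\re(z/(1+ju)^2)>\alpha(u)$ for all $u$ in some open interval. By Lemma \ref{minimum} and (\ref{phi}), there are real $u,v$ with $\re\zeta(ju,jv)<0$.

Fix $s_1=ju$ and $s_2=jv$, and consider the stable univariate polynomial $q(t)=MtW(t)$. Since $q(0)=0$ and $q'(0)>0$, the inverse function theorem shows that $-\varepsilon\zeta\in q(H)$ for small $\varepsilon>0$. As $\cP(q)$ is convex and contains the origin, it follows that $-\zeta\in q(H)$. So $p(ju,jv,s_3)=z$ for some $s_3\in H$. By continuity of the roots, this root stays in $H$ when $(s_1,s_2)$ moves slightly into $H^2$. Hence $z\notin\cP(p)$. $\Box$

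If the origin is interior to $K$, then by Lemma \ref{component} the polynomial (\ref{p}) has no zero even in $\overline H^3$, and $K$ is the region cut out around the origin by its frequency response.

\section{Polynomials in two variables}

We identify $z=x+jy$ with $(x,y)\in\R^2$, and regard algebraic curves as subsets of $\C^2$. The following form of the Hermite--Biehler theorem expresses the rigid convexity found in \cite{henrion}.

\begin{lemma}\label{hb}
Let $q\in\C[s]$ be nonconstant, and write $q(j\omega)=x(\omega)+jy(\omega)$ with $x,y\in\R[\omega]$. Let $\ell=0$ be the affine equation of a real line containing a point outside $q(\overline H)$. Then all complex zeros of $\ell(x(\omega),y(\omega))$ are real and simple.
\end{lemma}

{\bf Proof:} After a translation and a rotation, the point is the origin and $\ell=y$. All roots of $x+jy$ then have positive imaginary part. Hence $|x+jy|\neq|x-jy|$ at nonreal $\omega$, so $y(\omega)\neq0$ there. On the real axis the argument of $x+jy$ has positive derivative, that is, $xy'-yx'>0$. So the zeros of $y$ are simple. $\Box$

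A polynomial curve is the image of a nonconstant polynomial map $\C\to\C^2$. We use a theorem of Jelonek \cite{jelonek}, see also \cite{jl}: if $\Phi:\C^2\to\C^2$ is a polynomial map whose Jacobian determinant is not identically zero, then the finite limits of $\Phi$ along sequences tending to infinity form a finite, possibly empty, union of polynomial curves.

We call a real line a {\em simple asymptote} of an algebraic curve $X$ if, in Cartesian coordinates where the line is $y=0$, the curve contains a branch
\begin{equation}\label{branch}
(x,y)=(1/\tau,\psi(\tau)),\qquad 0<|\tau|<\delta,
\end{equation}
where $\psi$ is a convergent power series with real coefficients and $\psi(0)=0$. For instance, the tangent at a smooth real point where $X$ crosses the line at infinity transversally is a simple asymptote.

\begin{theorem}\label{two}
Let $p\in\C[s_1,s_2]$ be nonconstant. Let $X$ be an irreducible algebraic curve, other than a line, that contains infinitely many boundary points of $\cP(p)$. Then no simple asymptote of $X$ meets the interior of $\cP(p)$.
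\end{theorem}

{\bf Proof:} Suppose otherwise. After a rotation and a translation of the values of $p$, the origin is interior to $\cP(p)$ and $X$ has the branch (\ref{branch}). Write $p(j\omega)=x(\omega)+jy(\omega)$ with $x,y\in\R[\omega_1,\omega_2]$. Let $\Phi=(x,y):\C^2\to\C^2$, and let $J$ be its Jacobian determinant.

Observe that $X$ is not a polynomial curve. Indeed, by (\ref{branch}) the second component of a polynomial parametrization would tend to zero along an unbounded sequence. It would then vanish identically, and $X$ would be a line. In view of Lemma \ref{component}, it follows that $p$ depends on both variables.

We first show that $X$ is a curve of critical values of $\Phi$. By Lemma \ref{component}, the boundary of $\cP(p)$ lies in the closure of $\Phi(\R^2)$. Only finitely many points of $X$ can lie in this closure without lying in $\Phi(\R^2)$. If $J\not\equiv0$, this follows from Jelonek's theorem and the above observation. If $J\equiv0$, it holds because $\Phi(\R^2)$ is semialgebraic of dimension at most one. So infinitely many boundary points of $\cP(p)$ on $X$ have a real preimage. At such a preimage $J=0$, because $\Phi(\R^2)$ avoids the interior of $\cP(p)$.

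The algebraic set $\Phi^{-1}(X)\cap\{J=0\}$ thus contains an irreducible curve $\Gamma$ on which $\Phi$ is nonconstant. At all but finitely many $\omega\in\Gamma$, the curves $\Gamma$ and $X$ are smooth at $\omega$ and $\Phi(\omega)$, and $\Phi|_\Gamma$ is an immersion. Since $d\Phi$ has rank one at such a point,
\begin{equation}\label{tangent}
\partial\Phi/\partial\omega_1\mbox{ and }\partial\Phi/\partial\omega_2\mbox{ are tangent to $X$ at }\Phi(\omega).
\end{equation}

Next we follow $\Gamma$ to infinity. The map induced by $\Phi$ between the smooth projective models of $\Gamma$ and $X$ is onto. Choose a point $\gamma$ above the point $\tau=0$ of the branch (\ref{branch}). As $x$ has a pole at $\gamma$, so does one of the two coordinates, say $\omega_2$. A meromorphic function takes all sufficiently large values near a pole. Hence there is a sequence of points $\omega\in\Gamma$ tending to $\gamma$ along which $\omega_2$ is real. Discarding finitely many terms, we may assume that (\ref{tangent}) holds, that $p(\cdot,j\omega_2)$ is nonconstant, and that $\Phi(\omega)=(1/\tau,\psi(\tau))$ with $\tau\to0$ in $\C$.

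For each term, let $\ell=0$ be the line through $\Phi(\omega)$ and its complex conjugate if $\tau$ is not real, and the tangent to $X$ at $\Phi(\omega)$ if $\tau$ is real. This line is real. With $\chi(\tau)=\tau\psi(\tau)$, it meets the axis $x=0$ at the height
\[
\frac{\chi(\tau)-\chi(\bar\tau)}{\tau-\bar\tau}\qquad\mbox{or}\qquad\chi'(\tau),
\]
respectively. These heights tend to $\chi'(0)=0$, so the line eventually meets the interior of $\cP(p)$.

By Lemma \ref{component} we can then apply Lemma \ref{hb} to $p(\cdot,j\omega_2)$. It shows that $\omega_1$ is a real and simple zero of $\ell\circ\Phi(\cdot,\omega_2)$. But if $\omega_1$ is real, then $\tau$ is real, the line is the tangent, and by (\ref{tangent}) the zero is multiple. This is a contradiction. $\Box$

\section{Examples}

The first two examples belong to the family
\[
p_\lambda=(1+s_1)^2(\lambda+s_2)+1+s_1,\qquad\lambda\geq0 .
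\]
Solving for $s_2$, we see that $p_\lambda-z$ is stable exactly when the bounded function $\lambda+(1+s_1)^{-1}-z(1+s_1)^{-2}$ has nonnegative real part on $H$. It suffices to test this on the imaginary axis, so
\begin{equation}\label{family}
\cP(p_\lambda)=\left\{z\: :\: \re\left(z\,\frac{1-ju}{1+ju}\right)\leq1+\lambda(1+u^2)\ \mbox{ for all }u\in\R\right\}.
\end{equation}

\subsection{A set that needs two variables}

By (\ref{family}), the inner frequency response set of $p_0=(1+s_1)(1+s_2+s_1s_2)$ is the closed unit disk. No univariate polynomial gives this set, by Lemma \ref{component}, since a circle has no polynomial parametrization.

\subsection{Stable bivariate cubic with no LMI description}

Take $p_1=(1+s_1)(2+s_1+s_2+s_1s_2)$. The set $\cP(p_1)$ is compact and contains the disk $|z|\leq2$. At a boundary point $z$, the inequality in (\ref{family}) is tight for some $u$, and the derivatives in $u$ of its two sides agree there. This gives $z=(1+ju)^3+(1+ju)/(1-ju)$, that is,
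\[
x=\frac{2-3u^2-3u^4}{1+u^2},\qquad y=\frac{u\,(5+2u^2-u^4)}{1+u^2}.
\]
Suppose that $\cP(p_1)$ has an LMI description. As the origin is interior, it can be taken of the form $I+xF_1+yF_2\succeq0$ with $F_1,F_2$ symmetric \cite{hv}. The determinant of this pencil vanishes on the boundary, hence on the above curve for all complex $u\neq\pm j$. At $u^2=-(3+\sqrt{33})/6$ we have $x=0$, while $y$ is nonzero and purely imaginary. This is impossible, because $\det(I+yF_2)$ has only real roots. So the LMI property of \cite{henrion} does not extend to two variables.

\subsection{Sets that need three variables}

The set
\[
K=\left\{x+jy\: :\: |x|\leq\frac12,\ |y|\leq\frac1{1+x^2}\right\}
\]
is convex, because $1/(1+x^2)$ is concave for $x^2\leq1/3$. By Theorem \ref{three} it is the inner frequency response set of a real stable polynomial in three variables. Its upper boundary lies on the irreducible cubic $y(1+x^2)=1$, whose simple asymptote $y=0$ passes through the origin. By Theorem \ref{two}, no polynomial in two variables gives $K$, whatever its degree.

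The corners of $K$ play no role. For small $\varepsilon\neq0$, the quartic
\[
x^2+y^2+\varepsilon x^3y=1
\]
has a smooth oval of positive curvature close to the unit circle. The quartic is irreducible, since its discriminant in $y$, namely $\varepsilon^2x^6-4x^2+4$, has a simple root near $x=1$. With $x=1/\tau$ the equation reads $\varepsilon y+\tau+\tau^3(y^2-1)=0$, so $y=0$ is a simple asymptote by the implicit function theorem. Thus the disk is obtained with two variables, while arbitrarily small algebraic perturbations of it need three.

\section{Conclusion}

In one variable, the inner frequency response set was known to be convex \cite{hamann} and to have an LMI description \cite{henrion}. Convexity holds in any number of variables, and from three variables on it is the only constraint on a compact semialgebraic set. The class of sets obtained grows strictly from one variable to two and from two to three, and is constant afterwards. Although the LMI description is lost, all these sets are projections of LMI sets, as is every closed convex semialgebraic subset of the plane \cite{scheiderer}.

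For two variables, Theorem \ref{two} gives a necessary condition only, and a complete description remains open. The proof of Theorem \ref{three} also makes no attempt to minimize the degree of the polynomial.

\end{document}
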